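# Randomized Response Is Asymptotically Optimal for Every Crowd: One-Round Ground Truth Inference Under Local Attribute Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In crowdsourcing, a server infers the labels of $m$ tasks from the answers of $n$ users of unknown ability. Under $\epsilon$-local attribute differential privacy (LADP), the private Dawid-Skene method flips each answer independently. LADP also allows noisy sums, parities and sketches of the answers, and it has been unknown whether these help the server find the reliable users. We show that asymptotically they do not, provided there is only one round. When $\epsilon\to0$ and $m\epsilon^2\to\infty$, randomized response with a vanishing fraction of extra users and tasks matches the error exponent of every one-round protocol, uniformly over all distributions of abilities. The optimal exponent is an explicit quantity that interpolates between private majority voting and the collective private wisdom. A second round can increase it by an unbounded factor. We determine the sharp worst-case exponent for one round and for any number of rounds, and attain both efficiently without an initial vector. Finally, we find the sharp threshold on the number of tasks at which one-round inference succeeds when a few experts hide among spammers.

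**Keywords:** Differential Privacy · Crowdsourcing · Randomized Response · Error Exponent

## 1 Introduction

Crowdsourced answers are cheap but uneven in quality. Since the work of Dawid and Skene [3], the standard remedy has been to estimate each user's ability from her agreement with the others and to weight her votes accordingly. The answers may also be sensitive. When the server is untrusted, each user must randomize them before sending them [17, 22].

Wang and Xu [24] studied this problem under **local attribute differential privacy** (LADP), which protects each single answer at level $\epsilon$. They apply randomized response to every answer and then run the Dawid-Skene iteration. They obtain error $2\exp(-n\hat v/2)$, where $\hat v$ is the collective private wisdom. Their result needs $m\gtrsim \hat v^{-2}\log m$ tasks and an almost correct initial vector. They also give an instance on which their method beats private majority voting.

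Three questions remain. First, is randomized response the right mechanism? This is known when each user holds one bit [15]. Here, however, a user's answers are correlated through her hidden ability. LADP lets her release a sum of all $m$ answers with noise of order $1/\epsilon$, whereas randomized response estimates that sum with noise of order $\sqrt m/\epsilon$. Second, how many tasks are needed to reach the exponent $\hat v/2$, and what is possible with fewer? Third, when can any private protocol beat majority voting?

We answer these questions in the high-privacy regime. Our contributions are as follows.

- We determine the optimal one-round exponent for **every** distribution of abilities, up to factors $1+o(1)$ in $n$ and $m$. Randomized response attains it (Theorems 1 and 2). The lower bound covers all LADP mechanisms, and its constants do not depend on the crowd.
- Over crowds with a given collective wisdom $v$, we show that the worst-case exponent is asymptotically
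$$\frac{\hat v}{2}\cdot\frac{m\hat v}{1+m\hat v}\ \text{ with one round},\qquad \frac{\hat v}{2}\cdot\frac{mv}{1+mv}\ \text{ with two or more rounds}.$$
Both are attained in polynomial time, with no initial vector and no knowledge of the crowd (Theorems 3 and 4).
- On the expert-spammer instance of [24], with the experts placed at random, we find the sharp threshold in $m\epsilon^2$ for one-round inference (Theorem 5).

## 2 Preliminaries

### 2.1 Local Attribute Differential Privacy

**Definition 1 (LADP [24]).** A randomizer $Q$ on $\{\pm1\}^m$ is $\epsilon$-LADP if $Q(z|x)\le e^\epsilon Q(z|x')$ for all outputs $z$ and all $x,x'$ that differ in one coordinate.

For outputs that are not discrete, probabilities and sums are read as densities and integrals. Throughout,
$$t=\frac{e^\epsilon-1}{e^\epsilon+1}=\tanh\frac\epsilon2,\qquad s=mt^2 .$$
**Randomized response** (RR) independently keeps each answer with probability $(1+t)/2$ and flips it otherwise.

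In a **one-round** protocol, user $i$ sends the output of an $\epsilon$-LADP randomizer $Q_i$. The randomizers may depend on public coins, but not on other messages.

In an **interactive** protocol, users write on a public board in any adaptive order and any number of times. Each message depends on the board and on the writer's answers and private coins. Changing one answer must change the probability of each transcript by a factor of at most $e^\epsilon$.

### 2.2 Problem Setting

There are $m\ge3$ tasks with ground truth $y\in\{\pm1\}^m$. User $i$ answers each task correctly with probability $(1+\theta_i)/2$, independently. Her answers thus satisfy $\mathbb E[X_{ij}|\theta_i]=\theta_iy_j$.

In [24] the abilities are fixed parameters. As in [16], we draw $\theta_1,\dots,\theta_n$ independently from a distribution $\nu$ on $[-1,1]$, which we call the **crowd**. The collective wisdom of [9] and its private version from [24] become
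$$v=\mathbb E\theta^2,\qquad \hat v=t^2v .$$

A symmetric crowd determines $y$ only up to sign, so we use the loss
$$\ell(\hat y,y)=\tfrac1m\min\{d_H(\hat y,y),\,d_H(\hat y,-y)\},$$
where $d_H$ is the Hamming distance. The **risk** of a protocol is $\max_y\mathbb E\ell(\hat y,y)$. A sequence of protocols achieves **exponent** $E$ if its risk is at most $e^{-(E+o(1))n}$ as $n\to\infty$, with $m,\epsilon,\nu$ fixed.

Let $E_{\rm one}$ be the supremum of the exponents achievable in one round. Let $E_{\rm RR}$ be the supremum when every user applies RR. All our lower bounds on the risk hold even if the protocol knows $\nu$.

## 3 Main Method

### 3.1 Usable Wisdom

Let $\theta\sim\nu$ and, given $\theta$, let $\omega_1,\omega_2,\dots$ be independent signs with mean $t\theta$. These are a user's randomized answers, graded against the truth. We define the **usable wisdom**
$$w_t(k)=\mathbb E\Big[\big(\mathbb E[\theta\mid\omega_1,\dots,\omega_{\lfloor k\rfloor}]\big)^2\Big].\tag{1}$$
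It increases from $w_t(0)=(\mathbb E\theta)^2$, which governs majority voting, to $w_t(\infty)=v$. Setting $t=1$ gives the quantity $w_1$ for unperturbed answers.

Given RR reports $R_{ij}$, the **marginal likelihood estimator** is
$$\hat y\in\arg\max_{y'}\prod_{i\in[n]}\int\prod_{j\in[m]}(1+t\theta R_{ij}y'_j)\,d\nu(\theta).\tag{2}$$

### 3.2 An Efficient Method in One or Two Rounds

Estimator (2) needs $\nu$ and searches over all label vectors. The following method needs neither.

**Algorithm 1** (parameter $\gamma\in(0,1/32]$)

1. The first $n_1=\lceil\gamma n\rceil$ users send RR reports $R_i$. The server sets $y^0$ to the signs of a top eigenvector of $\sum_{i\le n_1}R_iR_i^\top$.
2. The remaining users follow one of two versions.
   - *One round.* User $i$ sends an RR report $R_i$. The server sets $S_{ij}=R_{ij}\sum_{k\ne j}R_{ik}y^0_k$.
   - *Two rounds.* The server publishes $y^0$. User $i$ sends an RR report $R_i$ with budget $(1-\gamma)\epsilon$, and the score $T_i=\langle X_i,y^0\rangle+\mathrm{Lap}(2/(\gamma\epsilon))$. The server sets $S_{ij}=R_{ij}T_i-t'y_j^0$, where $t'=\tanh((1-\gamma)\epsilon/2)$.
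3. The server returns $\hat y_j=\operatorname{sign}\sum_{i>n_1}S_{ij}$.

One answer changes $\langle X_i,y^0\rangle$ by at most 2. By composition, both versions are $\epsilon$-LADP.

### 3.3 Theoretical Guarantees

Below, $\eta\in(0,1)$ is arbitrary, and $c_\eta,C_\eta>0$ depend only on $\eta$. We write
$$\Gamma(U)=\tfrac14\exp\big(-U/2-\sqrt U\big).$$
Our main result is the following lower bound.

**Theorem 1.** *Assume $mt^2\ge C_\eta$. For every crowd and every $n$, each one-round $\epsilon$-LADP protocol has risk at least*
$$\Gamma\Big((1+\eta)\,\frac{n\epsilon^2}{4}\,w_t\big((1+\eta)m\big)\Big).$$

**Theorem 2.** *Let $\bar w=t^2w_t((1-\eta)m)$. Assume $m\ge C_\eta$ and $n\bar w\ge C_\eta(\log m+mt^2)$. Then RR with estimator (2) satisfies, for every $y$,*
$$\mathbb P(\hat y\ne\pm y)\le\exp\big(-(1-\eta)\,n\bar w/2\big).$$

Letting $n\to\infty$ gives the following.

**Corollary 1.** *If $mt^2\ge C_\eta$, then for every crowd*
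$$(1-\eta)\frac{t^2}{2}\,w_t\big((1-\eta)m\big)\le E_{\rm RR}\le E_{\rm one}\le(1+\eta)\frac{\epsilon^2}{8}\,w_t\big((1+\eta)m\big).$$

The ratio of $\epsilon^2/8$ to $t^2/2$ is $1+O(\epsilon^2)$, and it is below $1.18$ for $\epsilon\le1$. For small $\epsilon$, therefore, redesigning the mechanism is worth no more than a small fraction of extra users and tasks. The comparison is multiplicative. It remains informative when the useful users are so rare that $w_t(m)$ is far below $v$.

The proof treats strong and weak users differently. For strong users, no report separates them from spammers better than RR does. For weak users, every LADP likelihood is close to a mixture of product likelihoods, and RR is at least as informative as each of those.

*Remark 1 (the condition on $mt^2$ cannot be dropped).* Let $\theta$ be uniform on $\{\pm1\}$ and let $m$ be even. Inequalities (5) and (12) in the appendix give $E_{\rm RR}\le\epsilon^2mt^2/8$. Suppose instead that each user sends a random perfect matching of the tasks, and applies RR to the product of her answers on each pair. Given $y'\ne\pm y$, some pair distinguishes $y$ from $y'$ with probability at least $1/2$. The Hellinger affinity of one report is then at most $1-t^2/4$, so $E_{\rm one}\ge t^2/4$. Hence $E_{\rm one}/E_{\rm RR}\to\infty$ as $m\epsilon^2\to0$.

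We next express the limits through the collective wisdom alone. Define
$$\tau_1=\frac{\hat v}2\cdot\frac{m\hat v}{1+m\hat v},\qquad\tau_2=\frac{\hat v}2\cdot\frac{mv}{1+mv}.$$

**Theorem 3.** *Assume $\epsilon\le c_\eta$, $mt^2\ge C_\eta$ and $n\tau_1\ge C_\eta$. For $k\in\{1,2\}$, the $k$-round version of Algorithm 1 with $\gamma=\eta/32$ has risk at most $2\exp(-(1-\eta)n\tau_k)$.*

**Theorem 4.**

*(a) For every crowd, each interactive $\epsilon$-LADP protocol has risk at least $\Gamma(n\epsilon^2w_1(m-1)/4)\ge\Gamma(n\epsilon^2v/4)$.*

*(b) Let $\epsilon\to0$ and $m\epsilon^2\to\infty$. Uniformly in $v\in(0,1)$, the infimum of the optimal exponent over crowds with $\mathbb E\theta^2=v$ is $(1+o(1))\tau_1$ for one round. It is $(1+o(1))\tau_2$ for two rounds, and also for unrestricted interaction.*

So one round guarantees the exponent $\hat v/2$ of [24] for all such crowds exactly when $m\gg1/(\epsilon^2v)$. Two rounds need only $m\gg1/v$. In this worst-case sense, interaction removes the privacy cost of learning the abilities.

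## 4 Comparison with Private Majority Voting

Let $\nu_\alpha$ be the crowd in which a user is an expert ($\theta=1$) with probability $\alpha<1$, and a spammer ($\theta=0$) otherwise. Private majority voting adds up signs of mean $t\alpha y_j$. Its exponent on each task is $-\frac12\log(1-t^2\alpha^2)\approx t^2\alpha^2/2$.

The instance of [24] corresponds to $\alpha=n^{\delta-1}$ with $\delta\in(0,\frac12)$, where majority voting fails.

**Theorem 5.**

*(a) For all $m$ and $\epsilon$, the crowd $\nu_\alpha$ satisfies*
$$E_{\rm one}\le\frac{\epsilon^2}8\,w_t(m-1)\le\frac{\epsilon^2\alpha^2}{8}\cdot\frac{e^{mt^2}}{1-\alpha}.$$

*(b) Fix $\delta\in(0,\frac12)$ and $r>0$. Let $n\to\infty$ with $\alpha=n^{\delta-1}$, $\epsilon\to0$, $\epsilon=n^{-o(1)}$ and $mt^2=(2r+o(1))\log n$. Put*
$$r^*(\delta)=\begin{cases}(1-\sqrt\delta)^2,&\delta\le 1/4,\\ 1/2-\delta,&\delta\ge1/4.\end{cases}$$
*If $r>r^*(\delta)$, then RR with estimator (2) returns $\pm y$ with probability tending to 1. If $r<r^*(\delta)$, then every one-round $\epsilon$-LADP protocol has risk at least $\frac14-o(1)$.*

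By part (a), when $\epsilon\le1$, $\alpha\le1/2$ and $mt^2$ is bounded, no one-round protocol beats majority voting by more than a constant factor. Two rounds do much better. If $mt^2$ is a large constant and $m\alpha\to\infty$, Theorem 3 gives an exponent of order $\epsilon^2\alpha$. The gain is of order $1/\alpha$, which can be almost linear in $m$.

*Remark 2 (sparse answers).* Suppose each task is answered independently with probability $\rho$, and that blanks must also be protected, as in [22].

Blanking followed by such an $\epsilon$-private randomizer is $\epsilon'$-LADP for the complete answers, where $e^{\epsilon'}=1+\rho(e^\epsilon-1)$. Indeed, if the likelihoods $g_+,g_-,g_\perp$ of the three values of a cell are within a factor $e^\epsilon$, then
$$\frac{\rho g_++(1-\rho)g_\perp}{\rho g_-+(1-\rho)g_\perp}\le1+\rho(e^\epsilon-1).$$
Conversely, filling the blanks with fair coins before applying RR gives RR with $\rho t$ in place of $t$. For $\epsilon\le1$ we have $\tanh(\epsilon'/2)=(1+O(\epsilon))\rho t$, so the one-round results carry over.

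In particular, on $\nu_\alpha$ with $\alpha\le1/2$, majority voting is optimal in one round up to a constant whenever each user answers $O(\sqrt m/\epsilon)$ tasks.

## 5 Related Work

The closest work is [24], whose privacy model, mechanism and test instance we use. Li et al. [17] and Sun et al. [22] propose other mechanisms, based on two-layer perturbation and on matrix factorization. These papers analyze particular mechanisms and do not bound what all mechanisms can achieve. Ghazi et al. [10] study per-attribute privacy in the central model. The lower bounds of [1, 6] concern local privacy of whole records.

Kairouz, Oh and Viswanath [15] prove that RR is optimal when each party holds one bit. Our Theorem 4(a) uses their simulation argument. That argument reveals all the other answers, so it yields $w_1$, which can be far larger than the $w_t$ of Theorem 1. Lemma 2(a) below is a variant of their composition theorem [14].

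Without privacy, optimal exponents for known or accurately estimated abilities are given in [8, 9]. The effect of having few informative answers per user is studied in [16, 21]. Spectral initialization follows [11, 25]. Following a round of RR with a locally computed Laplace statistic is a known device in private graph analysis [12]. The curve $r^*$ is the sparse detection boundary of Ingster [13] and Donoho and Jin [5].

The random walk in Lemma 3 is a discrete form of Eldan's stochastic localization [7]. Choosing a step with a small increment is the usual pinning argument, as in [20].

## 6 Conclusion

For small $\epsilon$ and large $m\epsilon^2$, randomized response is an asymptotically optimal one-round mechanism for every crowd, and the usable wisdom gives its exponent. A substantial improvement requires interaction, and two rounds suffice in the worst case.

Several problems remain open. For fixed $\epsilon$, our bounds differ by the factor $\epsilon^2/(4t^2)$, and we do not know whether the slack in $m$ is necessary. Estimator (2) is not efficient, and its sample size condition contains the term $mt^2$. Algorithm 1 is efficient, but we show it optimal only in the worst case or when it reaches $\hat v/2$. We have not treated task-dependent abilities or privacy of whole records.

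## A Omitted Proofs

For $x\in\mathbb R^m$, let $x^{(j)}$ be $x$ with coordinate $j$ set to zero. We use three standard facts.

- **Hypercontractivity [19].** If $F$ is multilinear, $y$ is uniform on the cube and $p\ge2$, then $\|F(y)\|_p\le\|F(\sqrt{p-1}\,y)\|_2$.
- **Subadditivity of entropy [2].** If $\pi$ is a product measure, then $\mathrm{KL}(\mu\|\pi)\le\sum_l\mathbb E_\mu\mathrm{KL}(\mu(\cdot|y_{-l})\|\pi_l)$.
- **Majorization [18].** Let $a,b\in\mathbb R^N$ have equal sums. Then $\sum F(a_i)\le\sum F(b_i)$ for all convex $F$ if and only if, for each $k$, the sum of the $k$ largest entries of $a$ is at most that of $b$.

### A.1 Reduction to One Report

**Lemma 1.** *Let $P_\pm=\bigotimes_i(1\pm B_i)M_i$, where each $M_i$ is a probability measure, $\mathbb E_{M_i}B_i=0$ and $|B_i|\le t$. Put $U=\frac{\epsilon^2}{4t^2}\sum_i\mathbb E_{M_i}B_i^2$. Then $\sum\min(P_+,P_-)\ge4\Gamma(U)$.*

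*Proof.* Let $a_i=\operatorname{artanh}B_i$. By convexity, $|a_i|\le\epsilon|B_i|/(2t)$, so $\sum_i\mathbb E_{M_i}a_i^2\le U$.

Let $M_i'$ be the probability measure with density $Z_i^{-1}\tanh(a_i)/a_i$ with respect to $M_i$. Then $\mathbb E_{M_i'}a_i=0$. The density decreases in $|a_i|$, so $\mathbb E_{M_i'}a_i^2\le\mathbb E_{M_i}a_i^2$. With $M'=\bigotimes M_i'$,
$$\log\frac{dP_\pm}{dM'}=\pm\sum_ia_i+\sum_i\Big(\log Z_i+\log\frac{a_i}{\sinh a_i}\Big).$$
We have $\tanh(a)/a\ge e^{-a^2/3}$ and $a/\sinh a\ge e^{-a^2/6}$. By Jensen's inequality, the second sum has $M'$-mean at least $-U/2$. Also $\mathbb E_{M'}|\sum_ia_i|\le\sqrt U$. So the smaller of the two logarithms has mean at least $-U/2-\sqrt U$. A second use of Jensen's inequality finishes the proof. ∎

The fraction of pairs $j\ne k$ with $\hat y_j\hat y_k\ne y_jy_k$ is at most $2\ell(\hat y,y)$. Take $y$ and $j$ uniform. Given $y_{-j}$, the sign $\hat y_j\hat y_ky_k$ is a test for $y_j$. Hence
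$$\text{risk}\ \ge\ \tfrac14\,\mathbb E_{j,y_{-j}}\sum\min(P_+,P_-),\tag{3}$$
where $P_\pm$ is the law of the server's observations when $y_j=\pm1$.

Now fix an $\epsilon$-LADP randomizer $Q$. Let $q_z=2^{-m}\sum_xQ(z|x)$, and let $G=G_z$ be the multilinear extension of $Q(z|\cdot)/q_z$. It is positive on $[-1,1]^m$, and $G(0)=1$. Moreover,
$$G(x)=G(x^{(j)})\big(1+x_jb_j(x)\big),\qquad b_j(x):=\frac{\partial_jG(x)}{G(x^{(j)})}\in[-t,t].\tag{4}$$
At the vertices, the bound on $b_j$ is the definition of LADP. It extends to the solid cube by averaging. Note that $b_j$ does not depend on $x_j$.

Let $z\sim q$ and the uniform variables $y,j$ be independent. Put
$$L_\theta=G_z(\theta y^{(j)}),\qquad\beta_\theta=\frac{b_j(\theta y)}t\in[-1,1],\qquad W(Q)=\mathbb E\,\frac{(\int\theta\beta_\theta L_\theta\,d\nu)^2}{\int L_\theta\,d\nu}.$$
When the truth is $y$, a user reports $z$ with probability $q_z\int L_\theta(1+y_jt\theta\beta_\theta)\,d\nu$. This has the form required by Lemma 1, and the average of $\mathbb E_MB^2$ over $j$ and $y_{-j}$ is $t^2W(Q)$.

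The function $\Gamma$ is convex and decreasing. Conditioning on the public coins and using (3), we find that every one-round protocol satisfies
$$\text{risk}\ \ge\ \Gamma\Big(\frac{n\epsilon^2}4\sup_QW(Q)\Big),\tag{5}$$
where $Q$ ranges over the randomizers it uses. For RR, $W(Q)=w_t(m-1)$.

### A.2 Two Comparisons with Randomized Response

**Lemma 2.** *Let $F$ be multilinear and positive on $[-a,a]^m$, with $F(0)=1$ and $|\partial_lF(x)|\le\tau F(x^{(l)})$ there for all $l$. Assume $a\tau<1$. Fix $j$ and let $y$ be uniform. For $|\theta|\le a$, put $F_\theta=F(\theta y^{(j)})$ and $\bar F_\theta=\prod_{l\ne j}(1+\tau\theta y_l)$.*

*(a) For every convex $H$, $\mathbb EH(F_\theta)\le\mathbb EH(\bar F_\theta)$.*

*(b) For every convex $H$ and every finite measure $\mu$ on $[0,a]$ or on $[-a,0]$, $\mathbb EH(\int F_\theta\,d\mu)\le\mathbb EH(\int\bar F_\theta\,d\mu)$.*

*(c) Let $p\ge2$, $|\tau\theta|\le\frac12$ and $\sqrt m|\tau\theta|\le\Lambda$. Then $\|F_\theta\|_p$ and $\|1/F_\theta\|_p$ are at most $C_{p,\Lambda}$, and $\|F_\theta-1\|_p\le C_{p,\Lambda}\sqrt m|\tau\theta|$.*

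*Proof.* (a) Reveal the coordinates of $y$ one at a time. This writes $F_\theta=\prod_{l\neq j}(1+c_ly_l)$, where $c_l$ depends only on earlier coordinates and $|c_l|\le|\tau\theta|$. For convex $H$, the sum $H(x(1+c))+H(x(1-c))$ is nondecreasing in $|c|$ and convex in $x$. We can therefore replace each $c_l$ by $\tau\theta$, from the last factor to the first, without decreasing the expectation.

(b) View the variables as vectors indexed by $y_{-j}$. The sum of the $k$ largest entries is subadditive. It is additive over the vectors $\bar F_\theta$ with $\theta$ of one sign, because these are all ordered in the same way by $\sum_{l\ne j}y_l$. The claim follows from (a) and majorization.

(c) By (a), it suffices to consider $\bar F_\theta$. Independence gives $\mathbb E\bar F_\theta^{\pm p}\le\exp(C_pm\tau^2\theta^2)$. Hypercontractivity gives $\|\bar F_\theta-1\|_p^2\le\exp((p-1)m\tau^2\theta^2)-1$. ∎

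From now on we rescale the ability as $\lambda=\sqrt s\,\theta$. A bar on a quantity means that $L_\theta$ is replaced by $\bar L_\theta=\prod_{l\ne j}(1+t\theta y_l)$ and $\beta_\theta$ by 1.

**Lemma 3 (weak users).** *Fix $\Lambda\ge1$. Let $\nu_0$ have mass in $[\frac12,1]$ and be supported on $|\lambda|\le\Lambda$. Put*
$$A_0=\int\lambda\beta_\theta L_\theta\,d\nu_0,\quad f_0=\int L_\theta\,d\nu_0,\quad\mu_0=\int\lambda\,d\nu_0,\quad V_0=\int\lambda^2d\nu_0 .$$
*Then*
$$\mathbb E\frac{A_0^2}{f_0}\le\mathbb E\frac{\bar A_0^2}{\bar f_0}+o(1)\,(\mu_0^2+V_0^2),$$
*where $o(1)$ depends only on $\Lambda$ and $s$, and tends to zero as $s\to\infty$.*

*Proof.* We prove the bound for each fixed $z$. Constants may depend on $\Lambda$. Let $\theta_0=2\Lambda/\sqrt s$, $K=\lfloor\theta_0^{-1/2}\rfloor$ and $\rho=K\theta_0$. Then $K\to\infty$ and $\rho\to0$, and we assume $\rho\le\frac14$.

**Step 1: a decomposition of $G$.** Start a walk at $\xi^0=0$. From $\xi$, it moves to $\xi+\theta_0\zeta$, for $\zeta\in\{\pm1\}^m$, with probability $2^{-m}G(\xi+\theta_0\zeta)/G(\xi)$. For $K$ steps it stays in $[-\rho,\rho]^m$.

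For every multilinear $F$, the ratio $F(\xi^k)/G(\xi^k)$ is a martingale. This has two consequences:

- The polynomials $G_\xi(x)=G(\xi+x)/G(\xi)$ satisfy $\mathbb EG_{\xi^k}=G$.
- The vector $u=\nabla G/G$ is a martingale along the walk.

By (4), $u_l(x)=b_l(x)/(1+x_lb_l(x))$. So on $[-\rho,\rho]^m$,
$$|u_l|\le t/(1-\rho),\qquad|u_l-b_l|\le2\rho t.$$
In particular $\|u\|^2\le4s$. Martingale increments are orthogonal, so some $k<K$ satisfies
$$\mathbb E\|u(\xi^{k+1})-u(\xi^k)\|^2\le4s/K.\tag{6}$$
Write $\xi=\xi^k$ and $\Pi(x)=\prod_l(1+b_l(\xi)x_l)$.

**Step 2: $G_\xi$ is close to the product $\Pi$.** For $x\in[-\theta_0,\theta_0]^m$, define
$$c_l(x)=\frac{\partial_lG_\xi(x)}{G_\xi(x^{(l)})}=\frac{b_l(\xi+x)}{1+\xi_lb_l(\xi+x)}.$$
Then $|c_l|\le2t$. So Lemma 2(c), with $\tau=2t$, applies to $G_\xi$ and to $\Pi$.

Also $|c_l(x)-u_l(\xi+x)|\le4\rho t$. If $\zeta$ is the next step of the walk, (6) therefore gives
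$$\mathbb E\|c(\theta_0\zeta)-u(\xi)\|^2+\mathbb E\|c(\theta_0\zeta)-b(\xi)\|^2=o(s).\tag{7}$$

Given $\xi$, the law of $\zeta$ is $2^{-m}G_\xi(\theta_0\,\cdot)$. Under this law, the conditional mean of $\zeta_l$ given the other coordinates is $\theta_0c_l$. The product law $2^{-m}\Pi(\theta_0\,\cdot)$ has means $\theta_0b_l(\xi)$.

The relative entropy between signs with means $a$ and $a'$ is at most $2(a-a')^2$ when $|a'|\le\frac12$. By subadditivity of entropy and (7), the expected relative entropy between the two laws is at most $2\theta_0^2\,o(s)=o(1)$.

Now let $y,j$ be uniform and independent of $\xi$. Define the multilinear polynomials
$$D(x)=G_\xi(x^{(j)})-\Pi(x^{(j)}),\qquad D'(x)=\frac{\partial_jG_\xi(x)-u_j(\xi)\Pi(x^{(j)})}{t}.$$
Pinsker's inequality gives $\mathbb E|D(\theta_0y)|=o(1)$. Next,
$$tD'(x)=\big(c_j(x)-u_j(\xi)\big)G_\xi(x^{(j)})+u_j(\xi)D(x).$$
At $x=\theta_0y$, the first term has expected absolute value $\mathbb E|c_j(\theta_0\zeta)-u_j(\xi)|$, which is $o(t)$ by (7). Hence $\mathbb E|D'(\theta_0y)|=o(1)$.

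Both $D(\theta_0y)$ and $D'(\theta_0y)$ have bounded fourth moments, so their second moments are $o(1)$ as well. With norms taken over $y$ only,
$$\Delta:=\|D(\theta_0y)\|_2+\|D'(\theta_0y)\|_2\quad\text{satisfies}\quad\mathbb E_{\xi,j}\Delta^2=o(1).$$

On the support of $\nu_0$ we have $|\theta|\le\theta_0/2$. Also $D'(0)=0$. Parseval's identity and hypercontractivity then give
$$\|D(\theta y)\|_2\le\Delta,\qquad\|D'(\theta y)\|_4\le\|D'(\sqrt3\theta y)\|_2\le\frac{\sqrt3|\theta|}{\theta_0}\Delta\le|\lambda|\Delta.\tag{8}$$

**Step 3: comparison.** Define
$$A^\xi=\int\frac\lambda t\,\partial_jG_\xi(\theta y)\,d\nu_0,\qquad f^\xi=\int G_\xi(\theta y^{(j)})\,d\nu_0,$$
$$A^\Pi=\int\lambda\,\Pi(\theta y^{(j)})\,d\nu_0,\qquad f^\Pi=\int\Pi(\theta y^{(j)})\,d\nu_0.$$
By Step 1, $A_0=\mathbb E_\xi A^\xi$ and $f_0=\mathbb E_\xi f^\xi$. So $A_0^2/f_0\le\mathbb E_\xi[(A^\xi)^2/f^\xi]$ by Cauchy–Schwarz.

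Let $a=u_j(\xi)/t$, so that $a^2\le1+o(1)$. By (8),
$$A^\xi=aA^\Pi+R,\qquad\|R\|_4\le\Delta V_0,\qquad\|f^\xi-f^\Pi\|_2\le\Delta.$$
By Lemma 2(c) and Jensen's inequality, every fixed moment of $1/f^\xi$ and of $1/f^\Pi$ is bounded, and $\|A^\Pi\|_p\le|\mu_0|+C_pV_0$. We have the identity
$$\frac{(A^\xi)^2}{f^\xi}=a^2\frac{(A^\Pi)^2}{f^\Pi}+a^2(A^\Pi)^2\,\frac{f^\Pi-f^\xi}{f^\xi f^\Pi}+\frac{2aA^\Pi R+R^2}{f^\xi}.$$
Hölder's inequality therefore yields
$$\mathbb E_y\frac{(A^\xi)^2}{f^\xi}\le\mathbb E_y\frac{(A^\Pi)^2}{f^\Pi}+C\big(o(1)+\Delta+\Delta^2\big)(\mu_0^2+V_0^2).$$

Up to the mass of $\nu_0$, the first term on the right is the mean squared posterior mean of $\lambda$, given independent signs with means $\theta b_l(\xi)$, $l\neq j$. Such signs arise from signs of mean $t\theta$ by multiplication with independent signs of means $b_l(\xi)/t$. Hence this term is at most $\mathbb E[\bar A_0^2/\bar f_0]$. Averaging over $\xi$ and $j$ completes the proof. ∎

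### A.3 Proof of Theorem 1

Let $\eta\le\frac14$ and $m'=\lceil\eta m\rceil$. Put
$$\Phi=sW(Q),\qquad\Psi=s\,w_t(m-1+m'),\qquad V=\int\lambda^2d\nu.$$
We show that $\Phi\le(1+4\eta)\Psi$ for $s\ge C_\eta$. The theorem then follows from (5), after replacing $\eta$ by $\eta/4$.

Write $A=\int\lambda\beta_\theta L_\theta\,d\nu$ and $f=\int L_\theta\,d\nu$. Then $\Phi=\mathbb E[A^2/f]$, and $\Phi\le V$ by Cauchy–Schwarz.

**Step 1: lower bounds on $\Psi$.** Identify the first $m-1$ signs in (1) with $y_{-j}$. Their density with respect to the uniform measure is $\bar f$. So $\Psi=\mathbb E\psi$, where $\psi$ is $\bar f$ times the conditional expectation, given these signs, of the squared posterior mean of $\lambda$ from all $m-1+m'$ signs.

A multiple $T$ of the sum of the last $m'$ signs is unbiased for $\lambda$ and has variance at most $m/m'\le1/\eta$. Let $\bar V=\int\lambda^2\bar L_\theta\,d\nu$. Jensen's inequality, and Cauchy–Schwarz against $T$, give
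$$\psi\ge\frac{\bar A^2}{\bar f},\qquad\psi\ge\frac{\bar V^2}{\bar V+\bar f/\eta}.\tag{9}$$
Without conditioning, the same arguments give $\Psi\ge(\int\lambda\,d\nu)^2$ and $\Psi\ge V^2/(V+1/\eta)$.

If $V\ge\eta^{-2}$, then $\Phi\le V\le(1+\eta)\Psi$ and we are done. So assume $V<\eta^{-2}$. Then
$$V^2\le2\eta^{-2}\Psi.\tag{10}$$

Below, $C$ depends only on $\eta$, and $\Lambda$ is a large constant to be chosen. Let $\nu_0$, $\nu_1$ and $\nu_*$ be the restrictions of $\nu$ to $|\lambda|\le\Lambda$, to $|\lambda|>\Lambda$ and to $|\lambda|\le\sqrt2/\eta$. Subscripts on $A$ and $f$ refer to these measures.

By Markov's inequality, $\nu_*$ has mass $p_*\ge\frac12$. For large $s$, Lemma 2(c) gives
$$\|1/f_*\|_4\le C,\qquad\|f_*-p_*\|_8+\|\bar f_*-p_*\|_8\le C\sqrt V.\tag{11}$$

**Step 2: separating the strong users.** Let $g=\int\lambda^2L_\theta\,d\nu_1$ and $H_K(x)=x^2/(x+K)$. We have $A_1^2\le gf_1$ and $|A_1|\le g/\Lambda$. Therefore
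$$\frac{A^2}f\le\frac{A_0^2}{(1-\eta)f_0}+\frac{A_1^2}{f_1+\eta f_0}\le\frac{A_0^2}{(1-\eta)f_0}+H_{\eta\Lambda^2f_0}(g).$$
If $f_0\ge2/(\eta\Lambda)$, the last term is at most $H_{2\Lambda}(g)$. In every case it is at most $g\le H_{2\Lambda}(g)+2\Lambda$.

If $f_0<2/(\eta\Lambda)$, then $f_*\le f_0\le\frac14$, so $|f_*-p_*|\ge\frac14$. By (11), this event has probability at most
$$C\Lambda^{-2}\,\mathbb E\big[f_*^{-2}(f_*-p_*)^4\big]\le CV^2/\Lambda^2.$$

Next split $g=g_++g_-$ according to the sign of $\theta$. By Cauchy–Schwarz, $H_{2\Lambda}(g)\le H_\Lambda(g_+)+H_\Lambda(g_-)$. The function $H_\Lambda$ is convex and superadditive on $[0,\infty)$. So Lemma 2(b) gives
$$\mathbb EH_{2\Lambda}(g)\le\mathbb EH_\Lambda(\bar g_+)+\mathbb EH_\Lambda(\bar g_-)\le\mathbb EH_\Lambda(\bar g).$$
Combining these bounds with Lemma 3,
$$\Phi\le\frac{\mathbb EJ}{1-\eta}+\frac{CV^2}\Lambda+o(1)(\mu_0^2+V^2),\qquad J:=\frac{\bar A_0^2}{\bar f_0}+H_\Lambda(\bar g).$$
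The right side no longer involves $Q$.

**Step 3: comparing $J$ with $\psi$.** We argue pointwise. If $\bar V\ge\eta^{-2}\bar f$, then $J\le\bar V\le(1+\eta)\psi$ by (9).

Otherwise, (9) and Markov's inequality give
$$\bar V^2\le C\bar f\psi,\qquad\bar f\le2\bar f_*,\qquad\bar f_0\ge(1-C/\Lambda^2)\bar f.$$
It follows that $|\bar A_0|\le|\bar A|+\bar V/\Lambda\le(1+C/\Lambda)\sqrt{\bar f\psi}$. Hence $\bar A_0^2/\bar f_0\le(1+C/\Lambda)\psi$. For the other term of $J$ there are two cases.

- If $\bar f\le\sqrt\Lambda$, then $H_\Lambda(\bar g)\le\bar V^2/\Lambda\le C\psi/\sqrt\Lambda$.
- If $\bar f>\sqrt\Lambda$, then $\bar f_*>\sqrt\Lambda/2$, and $H_\Lambda(\bar g)\le\bar V\le C\bar f_*\le C\Lambda^{-3/2}(\bar f_*-p_*)^4$.

Taking expectations and using (11),
$$\mathbb EJ\le(1+\eta+C/\sqrt\Lambda)\Psi+CV^2/\Lambda.$$

Finally, $|\mu_0|\le\sqrt\Psi+V/\Lambda$, so (10) gives $\mu_0^2+V^2\le C\Psi$. We conclude that
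$$\Phi\le\Big(\frac{1+\eta}{1-\eta}+\frac C{\sqrt\Lambda}+o(1)\Big)\Psi.$$
Choose first $\Lambda$ and then $s$ large, in terms of $\eta$ alone. This gives $\Phi\le(1+4\eta)\Psi$. ∎

### A.4 Proof of Theorem 2

Let $P_y$ be the law of one RR report. For $y,y'$ at distance $d$, let $h_d=1-\sum\sqrt{P_yP_{y'}}$ be their squared Hellinger distance. The Bhattacharyya bound gives
$$\mathbb P(\hat y\ne\pm y)\le\sum_{d=1}^{m-1}\binom md e^{-nh_d}.$$

**Concavity.** Let $\phi(x)=(\int\prod_l(1+t\theta x_l)\,d\nu)^{1/2}$ on the cube. Then $h_d=1-\mathbb E[\phi(x)\phi(x^D)]$, where $x$ is uniform and $x^D$ is $x$ flipped on a set $D$ of size $d$.

As a function of the number of ones, $\phi^2$ is a mixture of geometric sequences. So $\phi$ is log-convex, hence convex, and $\partial_j\partial_k\phi\ge0$. For distinct $j,k\notin D$, the Fourier expansion gives
$$h_{d+2}-2h_{d+1}+h_d=-4\,\mathbb E\big[\partial_j\partial_k\phi(x)\,\partial_j\partial_k\phi(x^D)\big]\le0.$$
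Thus $h$ is concave on $\{0,\dots,m\}$.

**Small distances.** Let $d\le d_1:=\lfloor\min(t^{-2},\eta m/2)\rfloor$. Let a uniform sign $\sigma$ select $y$ or $y'$, and grade the report against $y$. The $d$ signs in $D$ then have mean $\sigma t\theta$, and the others have mean $t\theta$.

Let $B$ be the posterior mean of $\sigma$. For every statistic $\chi$,
$$h_d=\mathbb E\big[1-\sqrt{1-B^2}\big]\ge\tfrac12\mathbb EB^2\ge\frac{(\mathbb E\sigma\chi)^2}{2\,\mathbb E\chi^2}.$$
Take $\chi$ to be the sum of the signs in $D$, times the posterior mean of $\theta$ given the other signs. Then
$$\mathbb E\sigma\chi=dt\,w_t(m-d),\qquad\mathbb E\chi^2\le d\big(1+(d-1)t^2\big)w_t(m-d).$$
Hence $h_1\ge\bar w/2$ and $h_{d_1}\ge d_1\bar w/4$.

**Distance $m-1$.** Now $D$ misses one coordinate. Let $u_\pm(\omega)$ be the law of $k\le m-2$ of the signs in $D$ when $\sigma=\pm1$. Let $\sin a_\pm(\omega)$, with $|a_\pm|\le\pi/2$, be the conditional mean of one more sign in $D$. The sign outside $D$ then has conditional mean $\pm\sin a_\pm$.

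Let $\Delta_k$ be the squared Hellinger distance for the $k$ signs. Let $\Delta'_k$ be the one obtained after adding the sign outside $D$. Two signs with means $\sin a$ and $\sin a'$ have affinity $\cos\frac{a-a'}2$. Therefore
$$\Delta_{k+1}-\Delta_k=2\sum_\omega\sqrt{u_+u_-}\,\sin^2\frac{a_+-a_-}4,\qquad\Delta_k'-\Delta_k=2\sum_\omega\sqrt{u_+u_-}\,\sin^2\frac{a_++a_-}4.$$
We also have $t^2w_t(k)=\sum u_+\sin^2a_+=\sum u_-\sin^2a_-$, together with
$$\frac{u_++u_-}2=\sqrt{u_+u_-}+\frac{(\sqrt{u_+}-\sqrt{u_-})^2}2,\qquad|\sin a_\pm|\le2\Big|\sin\frac{a_++a_-}4\Big|+2\Big|\sin\frac{a_+-a_-}4\Big|.$$
Minkowski's inequality now gives
$$\frac{t^2w_t(k)}2\le\Delta_k+\Big(\sqrt{\Delta_k'-\Delta_k}+\sqrt{\Delta_{k+1}-\Delta_k}\Big)^2\le\Big(\sqrt{\Delta'_k}+\sqrt{\Delta_{k+1}-\Delta_k}\Big)^2.$$

Both $\Delta_k'$ and $\Delta_{k+1}$ are at most $h_{m-1}$. Let $N=\lfloor\eta m\rfloor-1$. Among the $N$ largest values of $k$, one satisfies $\Delta_{k+1}-\Delta_k\le h_{m-1}/N$, and this $k$ is at least $(1-\eta)m$. Hence $\bar w/2\le(1+N^{-1/2})^2h_{m-1}$.

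**All distances.** For large $m$, concavity and the last two parts give $h_d\ge(1-\eta/2)\bar w/2$ for $1\le d\le m-1$.

The triangle inequality gives $\sqrt{h_{d_1}}\le\sqrt{h_m}+\sqrt{h_{m-d_1}}$, and concavity gives $h_m\le2h_{m-d_1}$. So $h_{m-d_1}\ge h_{d_1}/6$. By concavity again, $h_d\ge\min(d,m-d,d_1)\,\bar w/24$.

Apply the first bound to a fraction $1-\eta/2$ of each exponent $nh_d$, and the second bound to the rest. This gives
$$\mathbb P(\hat y\ne\pm y)\le e^{-(1-\eta)n\bar w/2}\Big(2\sum_{d\ge1}\big(me^{-\eta n\bar w/48}\big)^d+2^me^{-\eta nd_1\bar w/48}\Big).$$
Since $m/d_1\le2(mt^2+2/\eta)$, the bracket is at most 1 under the assumption on $n$. ∎

### A.5 Proof of Theorem 3

**The first group.** Let $v_1=n_1^{-1}\sum_{i\le n_1}\theta_i^2$ and $V_1=sv_1$. By the Chernoff bound, $v_1\ge v/2$ except with probability $e^{-n_1v/8}$.

Condition on such abilities, and write $R_i=t\theta_iy+N_i$. Then
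$$\frac1{n_1}\sum_iR_iR_i^\top=t^2v_1\,yy^\top+(1-t^2v_1)I+\mathcal E,$$
where
$$x^\top\mathcal Ex=\frac{2t\langle y,x\rangle}{n_1}\sum_i\theta_i\langle N_i,x\rangle+\frac1{n_1}\sum_i\big(\langle N_i,x\rangle^2-\mathbb E\langle N_i,x\rangle^2\big).$$
For a unit vector $x$, the variables $\langle N_i,x\rangle$ are independent and 1-sub-Gaussian. Apply Hoeffding's inequality to the first sum and Bernstein's inequality to the second, and take a union bound over a $\frac14$-net [23]. For an absolute constant $c>0$,
$$\mathbb P(\|\mathcal E\|>\gamma V_1)\le4\cdot9^m\exp\big(-cn_1\gamma^2\min(V_1,V_1^2)\big).$$

Outside this event, the Davis–Kahan theorem [23] places the top unit eigenvector within distance $2^{3/2}\|\mathcal E\|/V_1$ of $\pm y/\sqrt m$. Hence $\ell(y^0,y)\le8\gamma^2\le\gamma$.

We have $\min(V_1,V_1^2)\ge m\tau_1/2$, $\;m\tau_1\ge s\tau_2$ and $\tau_1\le\tau_2\le t^2v/2$. Under the assumptions of the theorem, the total failure probability is therefore at most $e^{-n\tau_2}$.

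**The second group.** Fix $y^0$ with $d_H(y^0,y)\le\gamma m$. The case where $y^0$ is close to $-y$ is symmetric. Let $\pi=t$ for one round and $\pi=1$ for two rounds. Then
$$\tau_k=\frac{mt^2\pi^2v^2}{2(1+m\pi^2v)}.$$
Below, $o(1)$ refers to $\epsilon\to0$ and $s\to\infty$ with $\gamma$ fixed.

Let $S=y_jS_{ij}$. Since $t'\ge(1-\gamma)t$ and $\sum_{l\ne j}y_ly_l^0\ge(1-3\gamma)m$,
$$\mathbb ES\ge(1-4\gamma)\,t\pi vm.$$
Given $\theta$, the variable $|S|$ is within 1 of $|\mu+N|$, where $\mu$ is a constant with $|\mu|\le m\pi|\theta|$. Here $N$ is a sum of at most $m$ independent centered signs, plus possibly an independent Laplace variable of scale $2/(\gamma\epsilon)=o(\sqrt m)$. Hence
$$\mathbb E[S^2|\theta]\le(1+o(1))(m+m^2\pi^2\theta^2),\qquad\mathbb E[S^4|\theta]\le C(m+m^2\pi^2\theta^2)^2.$$

Take $a=t\pi v/(1+m\pi^2v)$. Then $a|S|\le t+(|N|+1)/m$, so $\mathbb E[(e^{a|S|}-1)^2|\theta]=o(1)$ uniformly in $\theta$. Taylor's theorem and Cauchy–Schwarz give
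$$\mathbb Ee^{-aS}\le1-a\,\mathbb ES+\frac{a^2}2\mathbb E\big[S^2e^{a|S|}\big]\le1-2(1-4\gamma)\tau_k+(1+o(1))\tau_k\le1-(1-9\gamma)\tau_k.$$
The second group has at least $(1-2\gamma)n$ users. By Markov's inequality, each label is wrong with probability at most $e^{-(1-\eta)n\tau_k}$. Adding the failure probability of the first group proves the theorem. ∎

### A.6 Proof of Theorem 4

(a) Fix $j$. Give the server $y_{-j}$, all answers outside column $j$, and independent RR reports $R_{ij}$ of column $j$. We first check that this data is enough to simulate the transcript.

The probability of a transcript $z$ is a product of one factor per user. With the other columns fixed, it therefore equals $c(z)\prod_i(1+b_i(z)X_{ij})$, and privacy gives $|b_i(z)|\le t$. The numbers
$$c(z)\prod_i\big(1+b_i(z)R_{ij}/t\big)$$
are nonnegative. They sum to 1 over $z$, because a multilinear identity on the cube holds for all real arguments. Their expectations over the reports are the original probabilities. So the server can sample the transcript from them, and (3) holds with $P_\pm$ the laws of the given data.

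This data is independent across users. It has the form of Lemma 1 with $B_i=tR_{ij}\,\mathbb E[\theta_i\mid X_{i,-j},y_{-j}]$. Since $\mathbb EB_i^2=t^2w_1(m-1)$, the claim follows.

(b) Theorem 3 shows that both exponents are achievable. For the converse, we first show that every crowd satisfies
$$w_t(k)\le\mathbb E\,w_1\big(\mathrm{Bin}(k,t^2)\big).\tag{12}$$
This is a case of the familiar comparison between symmetric and erasure channels.

Condition on all observations but one, and let $\mu$ and $\sigma^2$ be the posterior mean and variance of $\theta$. A further sign of mean $t\theta$ raises the expected squared posterior mean by $t^2\sigma^4/(1-t^2\mu^2)$. This is at most $t^2$ times the gain from a sign of mean $\theta$. So we may replace the signs, one at a time, by signs of mean $\theta$ that are seen with probability $t^2$. This proves (12).

Now let $(1+\theta)/2\sim\mathrm{Beta}(a,a)$ with $2a=(1-v)/v$. Then $\mathbb E\theta^2=v$, and the linear formula for the Beta posterior mean gives
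$$w_1(k)=\frac{kv^2}{1-v+kv}.$$
This is concave in $k$, so (12) gives $w_t(k)\le kt^2v^2/(1-v+kt^2v)$. Finally,
$$1-v+m\hat v\ge(1-1/s)(1+m\hat v),\qquad1-v+mv\ge(1-1/m)(1+mv).$$
Theorem 1 now bounds the one-round exponent of this crowd by $(1+o(1))\tau_1$. Part (a) bounds its interactive exponent by $(1+o(1))\tau_2$. ∎

### A.7 Proof of Theorem 5

(a) The function $H(x)=\alpha^2x^2/(1-\alpha+\alpha x)$ is convex on $[0,\infty)$. By Lemma 2(a),
$$W(Q)\le\mathbb EH(L_1)\le\mathbb EH(\bar L_1)=w_t(m-1)\le\frac{\alpha^2(1+t^2)^{m-1}}{1-\alpha}.$$
The claim follows from (5).

(b) Let $kt^2=(2r+o(1))\log n$ and $L=\prod_{l\le k}(1+ty_l)$, with $y$ uniform. Then $w_t(k)=\mathbb EH(L)$, which is within a constant factor of $\mathbb E\min\{\alpha L,(\alpha L)^2\}$.

Since $t\to0$, we have $\mathbb EL^p=n^{rp(p-1)+o(1)}$ for every real $p$. By the Gärtner–Ellis theorem [4], $\log L/\log n$ satisfies a large deviation principle with speed $\log n$ and rate $(x+r)^2/(4r)$. The same moment bounds verify the tail condition of Varadhan's lemma [4].

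With $b=1-\delta$, we obtain $w_t(k)=n^{-\kappa(r)+o(1)}$, where
$$\kappa(r)=\min_x\Big\{\frac{(x+r)^2}{4r}+\max\{b-x,\,2(b-x)\}\Big\}=\begin{cases}2b-2r,&r\le b/3,\\(b+r)^2/(4r),&b/3\le r\le b,\\ b,&r\ge b.\end{cases}$$
The function $\kappa$ is continuous. It exceeds 1 for $r<r^*(\delta)$ and is below 1 for $r>r^*(\delta)$.

Choose $\eta$ so small that $(1\pm\eta)r$ lie on the same side of $r^*(\delta)$ as $r$. If $r<r^*(\delta)$, the argument of $\Gamma$ in Theorem 1 tends to zero, so the risk is at least $\frac14-o(1)$. If $r>r^*(\delta)$, then $n\bar w$ grows as a power of $n$, while $\log m+mt^2=O(\log n)$. Theorem 2 then gives $\mathbb P(\hat y\ne\pm y)\to0$. ∎
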